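# Fixed-Time Cooperative Output Regulation of Analytic Strict-Feedback Agents Under Denial-of-Service Attacks of Unlimited Duration: Solvability and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global fixed-time cooperative output regulation of uncertain strict-feedback multi-agent systems when a denial-of-service attacker may block some or all links forever. The agents have real analytic, time-invariant regressors, measure their own states and share a clock. The exosystem matrix is known and neutrally stable, the remaining links have outages of bounded length, and guarantees are required from every initial state of the plants and controllers. The problem is shown to be governed by a *probing index*, which measures how well the agents can infer the exosystem state from the disturbances acting on them. Practical regulation is solvable if and only if the index is finite, and exact regulation if and only if it is identically zero. Under additional disturbances of small size $\delta$, the smallest deviation of the state from the zero-error motion that can be guaranteed is of order $\delta^{1/(\kappa^*+1)}$, where $\kappa^*$ is the generic index. This holds on compact invariant sets of generic operating points with nonempty interior. One family of distributed hybrid controllers attains all three limits.

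**Index Terms:** Cooperative output regulation, nonlinear multi-agent systems, fixed-time control, denial-of-service attacks, fundamental limits.

## I. Introduction

Cooperative output regulation (COR) asks the agents of a multi-agent system (MAS) to track references and reject disturbances generated by an exosystem that only some of them can read. The standard solution passes the exosystem state through the network by means of a distributed observer [1], [2].

This solution is exposed to denial-of-service (DoS) attacks, whose duration is usually restricted as in [3]. Under such a restriction, Cao, Liu, Ye, Zhang and Feng [4] achieved practical COR of uncertain strict-feedback agents over undirected graphs in a fixed time, that is, a time independent of the initial conditions [5]. Exact fixed-time COR of linear agents over directed graphs was then obtained in [6], and a finite-time observer under asynchronous attacks was given in [7]. The conditions in these works are sufficient ones, and they all ensure that messages from the exosystem keep reaching every agent. They leave open which attacks actually make regulation impossible, and how much accuracy is lost when links never recover.

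The model of [4] contains a second source of information. The exogenous signal acts on the dynamics of each agent, and this channel cannot be jammed. For known linear systems, its use is a matter of individual or joint detectability [2], [8]–[10]. With unknown parameters, however, regulation itself can destroy the information. In the manipulator example of [4], the velocity equation contains the terms $\theta_2x_2+v_2$, while zero error forces $x_2=-v_2$. An agent that tracks perfectly therefore cannot distinguish a change of reference amplitude from a change of friction. Conflicts of this kind are the subject of dual control [11], and are known to limit adaptive linear quadratic control [12], [13].

This paper determines what the two channels can achieve together. The attacker may destroy any edge set from a given family, which may include the whole network. We define a probing index $\kappa$ as the number of derivatives of the regressors, taken at the zero-error motion, that the agents still in contact need in order to determine their references. The results are as follows.

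1. Global practical fixed-time COR is solvable if and only if $\kappa$ is finite. Otherwise no finite error bound can be guaranteed (Theorem 1).
2. Global exact fixed-time COR is solvable if and only if $\kappa$ is identically zero (Theorem 1).
3. Under disturbances of small size $\delta$, the optimal guaranteed deviation of the state from the zero-error motion is of order $\delta^{1/(\kappa^*+1)}$, where $\kappa^*$ is the generic value of $\kappa$. This holds on compact invariant sets of generic operating points with nonempty interior (Theorem 2). Every value of $\kappa^*$ occurs.

In particular, the manipulators of [4] can be practically regulated in any prescribed time with all links jammed forever. Exact regulation is then impossible, and the optimal state accuracy changes from order $\delta$ to order $\sqrt\delta$.

The regressors here are real analytic and time-invariant, whereas [4] allows smooth time-varying ones. The exosystem is neutrally stable, and links that are not destroyed have bounded outages. The controllers are hybrid, use a common clock and exact state measurements, and must work from arbitrary initial controller states.

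The design uses nonlinear damping [14], flatness-based planning [15], set-membership estimation [16] and batch least squares [17]. Lemma 1 is an explicit form, for this system class, of the universal inputs of [18]. The main new design element is a local test under which an agent applies a small probing signal only when its data certify that the probing takes place near the true zero-error motion.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\bar x_s=[x_1,\dots,x_s]^T$. The matrix $J$ is the $n\times n$ upper shift, and $\iota=[0,\dots,0,1]^T$. The norm $\|\cdot\|_{C^r}$ is the largest supremum of the derivatives of order at most $r$ on the interval $[0,\ell]$ fixed in Section III-B. Analytic means real analytic.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The network is a directed graph $\bar{\mathcal G}$ with nodes $0,1,\dots,N$ and edge set $\bar{\mathcal E}$. Node $0$ is the exosystem and has no incoming edge. An edge $(j,i)$ carries messages from $j$ to $i$. For $F\subset\bar{\mathcal E}$, let $\mathcal A_i^F$ consist of agent $i$ and all nodes that have a directed path to $i$ avoiding $F$. No connectivity is assumed.

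### B. DoS Attacks

At each instant, each edge is either blocked or free, and a free edge transmits without delay. Fix a nonempty family $\mathcal F$ of subsets of $\bar{\mathcal E}$ and a number $H>0$. An attack is *admissible* if there is $F\in\mathcal F$ such that each edge outside $F$ is free at some instant of every open interval of length $H$.

Nothing is assumed about the edges in $F$, and the agents do not know $F$. If $\mathcal F=\{\bar{\mathcal E}\}$, every attack is admissible for every $H$.

### C. A Useful Lemma

**Lemma 1.** Let $f_s(t,\bar x_s)$, $s=1,\dots,n$, be analytic on $\mathbb R\times\mathbb R^s$. Let $\gamma$ be continuous on an open interval $I$ and analytic on no subinterval. Suppose that, on $I$,
$$\dot x_s=x_{s+1}+f_s\quad(s<n),\qquad \dot x_n=f_n+\gamma(t).$$
If $\psi$ is analytic on $\mathbb R\times\mathbb R^n$ and $\psi(t,x(t))=0$ on $I$, then $\psi\equiv0$.

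***Proof:*** Let $\mathcal I$ be the ideal of analytic functions vanishing along the curve. Write $\partial_s=\partial/\partial x_s$ and
$$D=\partial_t+\sum_{s<n}(x_{s+1}+f_s)\partial_s+f_n\partial_n .$$
For $\psi\in\mathcal I$, one has $D\psi+\gamma\,\partial_n\psi=0$ along the curve. If $\partial_n\psi\ne0$ at some instant, then $\gamma=-D\psi/\partial_n\psi$ nearby. Thus $x$ locally solves an analytic differential equation, so $x$ and $\gamma$ are locally analytic, a contradiction. Hence $\partial_n$ and $D$ map $\mathcal I$ into itself.

The vector fields with this property are closed under brackets and under linear combinations with analytic coefficients. Since
$$[\partial_s,D]=\partial_{s-1}+\sum_{r\ge s}(\partial_sf_r)\partial_r,\qquad s\ge2,$$
they include $\partial_{n-1},\dots,\partial_1$, and then $\partial_t$. All derivatives of $\psi$ therefore vanish on the curve, and $\psi\equiv0$. ∎

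### D. Problem Formulation

Consider the agents of [4], with $n\ge2$ and with additive disturbances:
$$
\begin{aligned}
\dot x_{is}&=x_{i(s+1)}+\phi_{is}^T(\bar x_{is})\theta_i+b_{is}v+d_{is},\quad s=1,\dots,n,\\
e_i&=x_{i1}+R_iv,\qquad \dot v=Sv,\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$
Here $x_{i(n+1)}=u_i$ is the input. The constant vectors $\theta_i\in\mathbb R^m$ and the signal $v\in\mathbb R^q$ are unknown, while $\phi_{is}$, $b_{is}$, $R_i$ and $S$ are known. The disturbance $d_i=[d_{i1},\dots,d_{in}]^T$ is measurable, with $|d_i(t)|\le\delta$. Agent $i$ measures $x_i$, but not $e_i$.

**Assumption 1.** The attack is admissible.

**Assumption 2.** Each $\phi_{is}$ is analytic on $\mathbb R^s$.

**Assumption 3.** $S$ is diagonalizable over $\mathbb C$ with spectrum on the imaginary axis.

After a linear change of the coordinates of $v$, we take $S^T=-S$. The vector $\mathbf p=(\theta_1,\dots,\theta_N,v)$ is called the *operating point*. A set of operating points is *invariant* if it is preserved by $v\mapsto e^{S\tau}v$ for all $\tau$.

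**Definition 1.** A *protocol* assigns to each agent a causal deterministic dynamical system with an arbitrary state space. Its inputs are the time $t$, the state $x_i$ and the incoming messages. Its outputs are $u_i$ and the outgoing messages. Node $0$ sends $v(t)$. The protocol must be well posed: the signals of any group of agents exist and are uniquely determined by their initial states, the operating point, their disturbances, the attack and the messages entering the group.

**Definition 2.** Let $\delta=0$. A protocol achieves *accuracy $\varepsilon$ in time $T$* if all closed-loop signals are bounded and
$$|e_i(t)|\le\varepsilon,\qquad t\ge t_0+T,\quad i=1,\dots,N,$$
for every initial time $t_0$, operating point, admissible attack, and initial state of the plants and controllers. The *practical problem* is solvable if every $\varepsilon>0$ is achieved by some protocol in some time. The *exact problem* is solvable if $\varepsilon=0$ is achieved.

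**Remark 1.** Suppose that the time under attack in every interval $[s,t]$ is at most $(t-s)/p_d+\nu_d$, with $p_d>1$, as in [3]. Then Assumption 1 holds with $\mathcal F=\{\emptyset\}$ and any $H>p_d\nu_d/(p_d-1)$. In [4] this bound is imposed only for $s=t_0$, which allows outages that grow with time. Such outages are covered here only on the edges in $F$.

## III. Main Results

This section defines the probing index, constructs the protocol, and then establishes the solvability conditions and the optimal accuracy. The subscript $i$ is dropped when only one agent is involved.

### A. The Probing Index

Let $p=(\theta,v)$ and $A=\mathrm{diag}(0,S)$, and let $\Phi(x)$ have rows $[\phi_s^T(\bar x_s),\,b_s]$. Then (1) becomes
$$\dot x=Jx+\iota u+\Phi(x)p+d,\qquad \dot p=Ap. \tag{2}$$
The matrix $e^{A\tau}$ is orthogonal. We write $p(\tau)=e^{A\tau}p$, and similarly for estimates. Define
$$E_1=x_1+Rv,\qquad E_{s+1}=\frac{\partial E_s}{\partial x}\big(Jx+\Phi(x)p\big)+\frac{\partial E_s}{\partial p}Ap,\quad s=1,\dots,n.$$
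For $s\le n$, $E_s$ is $x_s$ plus an analytic function of $(\bar x_{s-1},p)$. Hence $\zeta=E(x,p)=[E_1,\dots,E_n]^T$ has a global analytic inverse $x=X(\zeta,p)$. For $d=0$,
$$\zeta_1=e,\qquad\dot\zeta_s=\zeta_{s+1}\quad(s<n),\qquad \dot\zeta_n=u+E_{n+1}(x,p). \tag{3}$$
Thus $e$ vanishes on an interval exactly when $x$ follows the *zero-error motion* $\pi(p)=X(0,p)$ there.

A parameter change $\eta=(\vartheta,w)$ changes the right-hand side of (2) by $\Lambda(\tau,\zeta,p)\eta$, where
$$\Lambda(\tau,\zeta,p)=\Phi\big(X(\zeta,p(\tau))\big)e^{A\tau}.$$
The changes that are invisible to order $k$ at the zero-error motion, and those that are invisible everywhere, form the subspaces
$$
\begin{aligned}
K_k(p)&=\{\eta:\ \partial_\zeta^\nu\Lambda(\tau,0,p)\eta=0\ \text{for all }\tau\text{ and all multi-indices }|\nu|\le k\},\\
K_\infty&=\{\eta:\ \Phi(x)e^{A\tau}\eta=0\ \text{for all }x,\tau\}.
\end{aligned}
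$$
Equivalently, $\eta\in K_k(p)$ if the $x$-derivatives of $\Phi(x)e^{A\tau}\eta$ of orders $0,\dots,k$ vanish at $x=\pi(p(\tau))$. By analyticity and finite dimension, $K_k(p)=K_\infty$ for all large $k$. Also,
$$K_k(p(\tau))=e^{A\tau}K_k(p). \tag{4}$$

For agent $j$ and $k\le\infty$, let $\mathcal N_{j,k}$ be the set of $w$-components of the vectors in $K_{j,k}(p_j)$. Put $\mathcal N_{0,k}=\{0\}$. Let $Z_i=\{w:R_ie^{S\tau}w\equiv0\}$ be the set of changes of $v$ that do not affect the reference of agent $i$. Consider the condition
$$\bigcap_{j\in\mathcal A_i^F}\mathcal N_{j,k}\subset Z_i\qquad\text{for all }i=1,\dots,N\text{ and }F\in\mathcal F. \tag{C$_k$}$$

**Definition 3.** The *probing index* $\kappa(\mathbf p)$ is the least integer $k\ge0$ for which (C$_k$) holds at $\mathbf p$, and is $\infty$ if there is none.

The index is finite if and only if (C$_\infty$) holds, and this condition does not depend on $\mathbf p$. By (4), the index is constant along the motion of the exosystem.

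To define its generic value, note that $K_{j,k}(p_j)$ is the kernel of the analytic matrix
$$G_{j,k}(p_j)=\sum_{|\nu|\le k}\int_0^1\partial_\zeta^\nu\Lambda_j(\tau,0,p_j)^T\,\partial_\zeta^\nu\Lambda_j(\tau,0,p_j)\,d\tau .$$
For each $\mathcal A=\mathcal A_i^F$ not containing $0$, let $G_k^{\mathcal A}(\mathbf p)$ be the matrix of the quadratic form
$$\sum_{j\in\mathcal A}(\vartheta_j,w)^TG_{j,k}(p_j)(\vartheta_j,w)$$
in the variables $((\vartheta_j)_{j\in\mathcal A},w)$. Call $\mathbf p$ *regular* if each $G_{j,k}$ and each $G_k^{\mathcal A}$ attains at $\mathbf p$ its maximal rank over all operating points. Let $\kappa^*$ be the supremum of $\kappa$ over the regular points.

**Lemma 2.** The regular points form an open, dense, invariant set, and each has a compact invariant neighborhood of regular points. If (C$_\infty$) holds, then $\kappa^*<\infty$ and $\kappa=\kappa^*$ on a dense set.

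***Proof:*** Fix $\bar k$ with $K_{j,\bar k}(0)=K_{j,\infty}$ for all $j$. Then $G_{j,\bar k}$ has maximal rank exactly where its kernel is $K_{j,\infty}$. Where this holds for all $j$, all the matrices with $k\ge\bar k$ have their smallest possible kernels. Regularity thus amounts to finitely many maximal-rank conditions on analytic matrices, which define an open dense set. It also follows that $\kappa^*\le\bar k$ under (C$_\infty$).

Invariance follows from (4). The closed set of irregular points, and hence its complement, is then invariant under the compact group $\overline{\{e^{S\tau}\}}$. The images of a small closed ball under this group give the required neighborhood.

For the last claim, we may suppose $\kappa^*\ge1$. Put $k=\kappa^*-1$, and choose $i$ and $F$ for which the inclusion in (C$_k$) fails at some regular point. Let $r$ be the maximal rank of $G_k^{\mathcal A}$, and let $O$ be the observability Gramian of $(R_i,S)$ on $[0,1]$, acting on $w$. At a regular point, the inclusion fails exactly when $\operatorname{rank}(G_k^{\mathcal A}+O)>r$. An analytic minor that is nonzero at one point is nonzero on an open dense set. ∎

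### B. Distributed Resilient Control Strategy

Fix $h>0$ and put $\ell=2h+NH$. Time is divided into *rounds* $[l\ell,(l+1)\ell)$, $l\in\mathbb Z$. Within a round, $\tau$ denotes the time since its start, signals are written as functions of $\tau$, and $p$ is the true parameter at $\tau=0$.

The first ingredient is a feedback that needs no estimate.

**Lemma 3.** There are an analytic function $\alpha(x)$ and a continuous nondecreasing function $B$, with $B(r)\ge1+\max_{|p|\le r}|\pi(p)|$, having the following property. If $u=\alpha(x)+\gamma$, $|\gamma|\le1$, $|d|\le1$ and $|p|\le r$, then every solution of (2) is bounded and satisfies $|x(\tau)|\le B(r)$ for $\tau\ge h$.

***Proof:*** Put $\alpha_0=z_0=z_{n+1}=0$, $z_s=x_s-\alpha_{s-1}(\bar x_{s-1})$, $\alpha=\alpha_n$ and $\omega=(p,d,\gamma)$. Then
$$\dot z_s=z_{s+1}+\alpha_s-\sum_{l<s}\frac{\partial\alpha_{s-1}}{\partial x_l}x_{l+1}+W_s(\bar x_s)\omega,$$
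where the analytic row vector $W_s$ is determined by $\alpha_{s-1}$. Choose
$$\alpha_s=-z_{s-1}-z_s^3-|W_s|^2z_s+\sum_{l<s}\frac{\partial\alpha_{s-1}}{\partial x_l}x_{l+1}.$$
With $V=|z|^2/2$ and $V_r=n\sqrt{r^2+2}/4$, one obtains
$$\dot V\le-\sum_sz_s^4+\frac n4|\omega|^2\le-\frac4n(V^2-V_r^2).$$
Hence $V$ is bounded and $V(\tau)\le V_r+n/(4\tau)$. The triangular map $x\mapsto z$ has a continuous global inverse, which gives $B$. ∎

For a smooth curve $z:[0,\ell]\to\mathbb R^n$ and $\eta=(\vartheta,w)$, define the seminorm
$$[\eta]_{z,r}=\|Re^{S\tau}w\|_{C^r}+\|\Phi(z(\tau))e^{A\tau}\eta\|_{C^r}.$$

**Lemma 4.** Let $z$ be a smooth solution of (2) with parameter $p$ and $d=0$, and let $p'=p+\eta$. Then
$$\|E(z,p'(\tau))-E(z,p(\tau))\|_{C^r}\le C\,[\eta]_{z,r+n},$$
where $C$ depends only on $r$ and on bounds for $|p|$, $|p'|$ and $\|z\|_{C^{r+n}}$.

***Proof:*** Let $\Delta$ be the difference on the left. Then $\Delta_1=Re^{S\tau}w$. Differentiation along $z$ gives, for $s<n$,
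$$\Delta_{s+1}=\dot\Delta_s+\frac{\partial E_s}{\partial x}(z,p'(\tau))\,\Phi(z)e^{A\tau}\eta .$$
Induction on $s$ proves the estimate. ∎

Fix a $C^\infty$ function $g$ that vanishes outside $[h,2h]$, is analytic on no subinterval of $[h,2h]$, and satisfies $|g^{(r)}|\le1$ for $0\le r\le n$. For example, take a small multiple of the classical nowhere analytic series $\sum_{l\ge1}e^{-2^{l/2}}\cos(2^l\tau)$ times the bump $e^{-1/((\tau-h)(2h-\tau))}$. Write $\mathbf g=[g,\dots,g^{(n-1)}]^T$.

Fix also a smooth row vector $\chi(\tau)$ that vanishes for $\tau\ge h$ and whose derivatives $\chi(0),\dots,\chi^{(n-1)}(0)$ are the rows of $I_n$. Let $L\in\mathbb R^{1\times n}$ be any gain.

The protocol has a probing amplitude $a\in[0,1]$, a tolerance $\beta\ge0$ and a disturbance bound $\delta\in[0,1]$. Each agent starts a round with a closed set $\Omega$ of candidate parameters and performs the following operations.

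**1) Plan.** Let $\hat p$ be a point of least norm in $\Omega$, chosen by a fixed rule, with $\hat p=0$ if $\Omega=\emptyset$. Put
$$
\begin{aligned}
y(\tau)&=\chi(\tau)E(x(0),\hat p)+a\,g(\tau),& \hat\zeta&=[y,\dots,y^{(n-1)}]^T,\\
\hat x(\tau)&=X(\hat\zeta(\tau),\hat p(\tau)),& \hat u&=y^{(n)}-E_{n+1}(\hat x,\hat p(\tau)).
\end{aligned}\tag{5}
$$
By (3), $(\hat x,\hat u)$ solves the undisturbed model with parameter $\hat p$. Moreover, $\hat x(0)=x(0)$, and $\hat\zeta=a\mathbf g$ for $\tau\ge h$.

**2) Test.** Check whether $\Omega\neq\emptyset$ and
$$|x(0)|\le B(|\hat p|+1),\qquad \sup_{p'\in\Omega}\,[p'-\hat p]_{\hat x,n}\le\beta. \tag{6}$$

**3) Control.** If the test is passed, the round is a *tracking round*, and $u=\hat u+L(\hat x-x)$. Otherwise it is an *exploration round*, and $u=\alpha(x)+g^{(n)}(\tau)$. If $|x-\hat x|\ge1$ occurs in a tracking round, the exploration law is used for the rest of that round.

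**4) Record.** For $\tau\in[h,2h]$, compute
$$Y(\tau)=x(\tau)-x(h)-\int_h^\tau(Jx+\iota u)\,ds,\qquad \Psi(\tau)=\int_h^\tau\Phi(x(s))e^{As}\,ds,$$
and form the quadratic polynomials
$$Q(p')=\int_h^{2h}|Y-\Psi p'|^2\,d\tau,\qquad \bar Q(v')=\min_{\theta'}Q(\theta',v').$$
An agent that hears node $0$ also forms $\bar Q_0(v')=|v'-e^{-S\tau}v(\tau)|^2$.

**5) Exchange.** During $(2h,\ell)$, send all available $\bar Q_j$, with their labels, on all outgoing edges. At the end of the round, agent $i$ sets
$$\Omega=e^{A\ell}\Big\{p'=(\theta',v'):\ Q_i(p')+\sum_{j\ne i\ \text{received}}\bar Q_j(v')\le Nh^3\delta^2\Big\} \tag{7}$$
and clears its integrators and buffers.

The controller is finite-dimensional and does not differentiate measurements. Solutions exist for all time, because $x$ is either within distance one of a bounded plan or governed by Lemma 3.

Let round 1 be the first round that starts after $t_0$. The set $\Omega$ used in that round may be meaningless, but its records are correct. Indeed, $Y=\Psi p+\int_h^\tau d\,ds$ gives $Q(p)\le h^3\delta^2/3$ for any input. Hence
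$$p\in\Omega\quad\text{and}\quad|\hat p|\le|p|\qquad\text{in every round from round 2 on}. \tag{8}$$
A simple path has at most $N$ edges. By Assumption 1, agent $i$ therefore obtains $\bar Q_j$ for all $j\in\mathcal A_i^F$ in every complete round.

### C. Necessary and Sufficient Conditions

The impossibility results rest on the following observation.

**Lemma 5.** Suppose that (C$_k$) fails at an operating point $\mathbf p$, given at time $0$, for some $k\le\infty$. There are an admissible attack, a set $\mathcal A$ of agents, an agent $i\in\mathcal A$, vectors $\eta_j\in K_{j,k}(p_j)$ for $j\in\mathcal A$, and a line $\mathbf p^\lambda$ through $\mathbf p=\mathbf p^0$, with the following property.

For any protocol and any $t_1\ge0$, the plant and controller signals of $\mathcal A$ in an undisturbed solution for $\mathbf p$ coincide on $[t_1,\infty)$ with those of a solution for $\mathbf p^\lambda$. The latter has initial time $t_1$ and disturbances
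$$d_j(t)=-\lambda\,\Phi_j(x_j(t))e^{At}\eta_j\quad(j\in\mathcal A),\qquad d_j=0\quad(j\notin\mathcal A). \tag{9}$$
If $|e_i|\le\varepsilon$ eventually in both solutions, then $|\lambda|\le2\varepsilon$.

***Proof:*** Choose $i$, $F$ and $w\notin Z_i$ violating (C$_k$), and put $\mathcal A=\mathcal A_i^F$. Then $0\notin\mathcal A$. The function $R_ie^{St}w$ is almost periodic and not identically zero, so $w$ can be scaled to make $\limsup_{t\to\infty}|R_ie^{St}w|=1$.

Choose $\eta_j=(\vartheta_j,w)\in K_{j,k}(p_j)$ for $j\in\mathcal A$, and put $\vartheta_j=0$ for the other agents. Let $\mathbf p^\lambda=\mathbf p+\lambda(\vartheta_1,\dots,\vartheta_N,w)$.

Block $F$ forever and leave all other edges free. Then no message enters $\mathcal A$. Start the second solution from the plant and controller states of the first at time $t_1$. The disturbance (9) cancels the parameter change in (2), so the signals of $\mathcal A$ coincide by well-posedness. The two outputs $e_i$ differ by $\lambda R_ie^{St}w$. ∎

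**Theorem 1.** Suppose that Assumptions 1–3 hold and $\delta=0$. Let $T=7h+3NH$.

(i) The practical problem is solvable if and only if (C$_\infty$) holds. In that case, the above protocol with $a=\min\{\varepsilon,1\}$ and $\beta=0$ achieves accuracy $\varepsilon>0$ in time $T$. Otherwise no protocol achieves any finite accuracy.

(ii) The exact problem is solvable if and only if $\kappa(\mathbf p)=0$ for every $\mathbf p$. In that case, the above protocol with $a=\beta=0$ solves it in time $T$.

***Proof:*** *Necessity.* If (C$_\infty$) fails, apply Lemma 5 with $k=\infty$. The disturbance (9) is zero for every $\lambda$, so any $\lambda>2\varepsilon$ contradicts accuracy $\varepsilon$.

Suppose next that $\kappa(\mathbf p)>0$ and that some protocol achieves accuracy zero in time $T'$. By (3), $x_j=\pi_j(p_j(t))$ for $t\ge T'$ when $t_0=0$. Apply Lemma 5 with $k=0$ and $t_1=T'$. Again (9) is zero, and any $\lambda\neq0$ gives a contradiction.

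*Sufficiency.* Let $k=\infty$ in case (i) and $k=0$ in case (ii). The proof has three steps.

*Step 1.* Consider a tracking round from round 2 on. By (6) and (8), $[p-\hat p]_{\hat x,n}=0$. Thus $\hat x$ solves the true closed loop, and $x=\hat x$. Lemma 4 gives $E(x,p(\tau))=\hat\zeta(\tau)$. In particular, $e=y$, and the round ends on the zero-error motion.

*Step 2.* In any round from round 2 on, $Q(p+\eta)=0$ means that $\Phi(x(\tau))e^{A\tau}\eta=0$ on $[h,2h]$. In an exploration round, Lemma 1 then gives $\eta\in K_\infty$.

In a tracking round, Step 1 gives $\Lambda(\tau,a\mathbf g(\tau),p)\eta=0$ on $[h,2h]$. If $a>0$, Lemma 1, applied to the integrator chain with state $\mathbf g$, gives $\eta\in K_\infty$. If $a=0$, analyticity in $\tau$ gives $\eta\in K_0(p)$.

These statements apply to every agent. By (4), (7) and (C$_k$), from round 3 on,
$$\eta\in K_k(p)\quad\text{and}\quad w\in Z\qquad\text{for all }\eta=(\vartheta,w)\in\Omega-p. \tag{10}$$

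*Step 3.* We show that the test is passed from round 3 on.

Suppose that the preceding round was an exploration round. Then $\Omega-p\subset K_\infty$, so the seminorm in (6) vanishes by (10). The motion in the preceding round is also a solution for the parameter $e^{-A\ell}\hat p$. Lemma 3 therefore gives $|x(0)|\le B(|\hat p|)$.

Suppose instead that the preceding round was a tracking round, so that $x(0)=\pi(p)$. Apply Lemma 4 along $z=\pi(p(\tau))$ with $p'=\hat p$. By (10), it gives $\pi(\hat p(\tau))=z(\tau)$. Hence the first inequality in (6) holds, and $y=ag$. The seminorm in (6) vanishes by (10), directly in case (i) and because $\hat x=z$ in case (ii).

It follows that $e=ag(\tau)$ from $\tau=h$ in round 3 onward. This instant is no later than $t_0+3\ell+h=t_0+T$. By (6) and (8), the plans are uniformly bounded from round 3 on. So are the states, inputs and records. ∎

**Remark 2.** No bound on $\theta_i$ or $v$ is used, and the accuracy does not depend on them. If $\mathcal F=\{\bar{\mathcal E}\}$, both $h$ and $H$ are free, so any settling time can be assigned. If node $0$ reaches every agent after the removal of any $F\in\mathcal F$, then $\kappa\equiv0$.

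**Remark 3.** The necessity in (ii) and the lower bound below use the requirement of arbitrary initial controller states, but only for states that the closed loop itself reaches. They therefore also apply to a protocol with a prescribed initialization that must recover from one jump in $(\theta,v)$. They are not claimed when no recovery is required.

### D. Optimal Size of the Residual Set

Let $P$ be a set of operating points. Define $\varepsilon^*(\delta)$ as the infimum of the numbers $\varepsilon>0$ for which some protocol and some $T$ guarantee
$$|x_i(t)-\pi_i(p_i(t))|\le\varepsilon,\qquad t\ge t_0+T,\quad i=1,\dots,N. \tag{11}$$
The guarantee must hold for all operating points in $P$, disturbances $|d_i|\le\delta$, admissible attacks, initial times, and initial states of the plants and controllers. The protocol may depend on $P$ and $\delta$. Note that (11) implies $|e_i|\le\varepsilon$.

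**Theorem 2.** Suppose that Assumptions 1–3 and (C$_\infty$) hold. Let $P$ be a compact invariant set of regular points with nonempty interior. There are $C_1,C_2,\delta_0>0$ such that
$$C_1\,\delta^{1/(\kappa^*+1)}\le\varepsilon^*(\delta)\le C_2\,\delta^{1/(\kappa^*+1)},\qquad 0<\delta\le\delta_0 .$$
The upper bound is attained with bounded signals and $T=7h+3NH$ by the protocol of Section III-B, with
$$a=(\delta/c^2)^{1/(\kappa^*+1)},\qquad \beta=ca, \tag{12}$$
where $c>0$ is a sufficiently small constant independent of $\delta$.

***Proof:*** The proof is given in the Appendix.

**Remark 4.** Theorem 2 concerns the whole state, since a fast oscillation can move $x_2,\dots,x_n$ while $e$ stays small. If $\kappa^*\ge1$ and the regressors depend only on $x_{i1}$, then (13) in the Appendix holds with $|e_j|$ in place of $|x_j-\pi_j|$. In that case the same exponent is optimal for the regulated outputs alone.

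## IV. Examples

*Example 1.* The manipulators of [4] have
$$\dot x_1=x_2,\quad \dot x_2=x_3+\theta_1\sin x_1+\theta_2x_2+v_2,\quad \dot x_3=u+\theta_3x_2+\theta_4x_3,$$
with $e=x_1+v_1$, $\dot v_1=v_2$ and $\dot v_2=-v_1$. Subscripts on $\theta$ and $\vartheta$ denote components in this section. One has
$$\Phi(x)e^{A\tau}\eta=[\,0,\ \ \vartheta_1\sin x_1+\vartheta_2x_2+w_2(\tau),\ \ \vartheta_3x_2+\vartheta_4x_3\,]^T .$$
The zero-error motion has $x_1=-v_1$ and $x_2=-v_2$. For $v\ne0$, the function $\sin v_1(\tau)$ is not a sinusoid of unit frequency. The second entry therefore vanishes along this motion exactly when $\vartheta_1=0$ and $w=\vartheta_2v$. Thus $\mathcal N_{i,0}=\operatorname{span}\{v\}$, which also holds for $v=0$. The first derivatives in $x$ force $\vartheta=0$, so $K_{i,1}=\{0\}$.

Hence $\kappa^*=0$ if no $F\in\mathcal F$ cuts an agent off from node $0$, and $\kappa^*=1$ otherwise. With all links jammed, the practical problem is solvable in any prescribed time, the exact problem is not solvable, and $\varepsilon^*(\delta)$ is of order $\sqrt\delta$.

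*Example 2.* Take two such manipulators, with $e_1=x_{11}+v_1$ and $e_2=x_{21}+v_2$, and no link from node $0$. The same computation gives $\mathcal N_{1,0}=\operatorname{span}\{v\}$ and $\mathcal N_{2,0}=\operatorname{span}\{Sv\}$. Neither agent can be exactly regulated alone. However, the two subspaces meet only at zero. If the agents are linked in both directions with bounded outages, then $\kappa\equiv0$. Both can then be exactly regulated in a fixed time without ever hearing the exosystem.

*Example 3.* For $k\ge1$, consider one isolated agent with
$$\dot x_1=x_2,\qquad \dot x_2=u+\theta_1x_1+\dots+\theta_kx_1^k+v,\qquad e=x_1-v,\qquad\dot v=0 .$$
Identify $\eta$ with the polynomial $w+\sum_l\vartheta_lx_1^l$. Then $K_{k-1}(p)$ is spanned by $(x_1-v)^k$, whose constant term is nonzero for $v\ne0$, and $K_k(p)=\{0\}$. Thus $\kappa^*=k$. By Remark 4, the optimal bound on $|e|$ is of order $\delta^{1/(k+1)}$.

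## V. Conclusions

For analytic time-invariant strict-feedback agents with a neutrally stable exosystem, this paper has given necessary and sufficient conditions for practical and exact fixed-time COR under DoS attacks that may last forever. The probing index decides both problems. At generic operating points, it also gives the optimal order of the state error under small disturbances. The constants and the control effort have not been optimized. Measurement noise, irregular operating points, and the optimal exponent for the output alone with general regressors remain to be studied.

## Appendix: Proof of Theorem 2

Write $\kappa=\kappa^*$. The letter $C$ denotes constants that depend only on $P$ and on the fixed model and design data. They do not depend on $a$, $c$, $\delta$, the attack or the initial states. Part I proves the lower bound, Part II quantifies the information obtained by small probing, and Part III proves the upper bound.

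### Part I: Lower bound

Suppose that a protocol guarantees (11) with $\varepsilon\le1$, and take $t_0=0$.

*Case 1: $\kappa=0$.* Apply $d=[\delta,0,\dots,0]^T$ to one agent. Then $\dot e=E_2(x,p)+\delta$, and $|E_2(x,p)|\le C\varepsilon$ for $t\ge T$. Since $e$ remains bounded, $\delta\le C\varepsilon$.

*Case 2: $\kappa\ge1$.* By Lemma 2, (C$_{\kappa-1}$) fails at some interior point $\mathbf p$ of $P$. Apply Lemma 5 with $k=\kappa-1$ and $t_1=T$. There is $\lambda_0>0$ such that $\mathbf p^\lambda\in P$ for $|\lambda|\le\lambda_0$. By invariance, these operating points stay in $P$.

Since $\eta_j\in K_{j,\kappa-1}(p_j)$, Taylor's theorem shows that (9) satisfies
$$|d_j(t)|\le C|\lambda|\,|x_j(t)-\pi_j(p_j(t))|^{\kappa}\le C|\lambda|\varepsilon^\kappa,\qquad t\ge T. \tag{13}$$
Take $\lambda=3\varepsilon$. If $3\varepsilon\le\lambda_0$ and $3C\varepsilon^{\kappa+1}\le\delta$, the guarantee applies to both solutions. Lemma 5 then gives $3\varepsilon\le2\varepsilon$, which is false. Therefore
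$$\varepsilon\ge\min\big\{\lambda_0/3,\ (\delta/3C)^{1/(\kappa+1)}\big\},$$
which proves the lower bound for small $\delta$.

### Part II: Information obtained by small probing

Let $\bar k\ge\kappa$ be as in the proof of Lemma 2, so that $K_{\bar k}(p)=K_\infty$ on $P$. Put $K_{-1}(p)=\mathbb R^{m+q}$. For $0\le k\le\bar k$, let $\Pi_k(p)$ be the orthogonal projection onto $K_{k-1}(p)\cap K_k(p)^\perp$. These projections are continuous on $P$, because the ranks are constant there. For $0<a\le1$, define
$$\|\eta\|_a=\sum_{k=0}^{\bar k}a^k\,|\Pi_k(p)\eta| .$$
Then
$$a^\kappa\operatorname{dist}(\eta,K_\kappa(p))\le\|\eta\|_a\le C\operatorname{dist}(\eta,K_\infty). \tag{14}$$
By (4), this seminorm is unchanged when $p$ and $\eta$ are both multiplied by $e^{A\ell}$.

**Lemma 6.** The following statements hold uniformly on $P$.

(i) For each $M$ there is $C_M$ such that $\|\xi\|_{C^n}\le M$ implies
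$$\|\Lambda(\tau,a\xi(\tau),p)\eta\|_{C^n}\le C_M\|\eta\|_a .$$

(ii) There is $c_0\in(0,1]$ such that, if $a\le c_0$ and $\xi$ is continuous with $|\xi-\mathbf g|\le c_0$ on $[h,2h]$, then
$$\Big\|\int_h^\tau\Lambda(s,a\xi(s),p)\eta\,ds\Big\|_{L^2[h,2h]}\ge c_0\|\eta\|_a .$$

***Proof:*** Put $\Lambda_0(\tau,\xi,a,p)=\Lambda(\tau,a\xi,p)$ and, for $k\ge1$,
$$\Lambda_k(\tau,\xi,a,p)=\int_0^1\frac{(1-\sigma)^{k-1}}{(k-1)!}\,\partial_\zeta^k\Lambda(\tau,\sigma a\xi,p)[\xi,\dots,\xi]\,d\sigma .$$
These functions are smooth in all arguments, including at $a=0$. Let $\omega_k=a^k\Pi_k\eta$, so that $\sum_k|\omega_k|=\|\eta\|_a$. Since $\Pi_k\eta\in K_{k-1}(p)$ and $\Lambda$ annihilates $K_\infty$, Taylor's formula gives
$$\Lambda(\tau,a\xi,p)\eta=\sum_{k=0}^{\bar k}\Lambda_k(\tau,\xi,a,p)\,\omega_k . \tag{15}$$
This proves (i).

For (ii), consider the compact set of all $(p,\omega_0,\dots,\omega_{\bar k})$ with operating point in $P$, $\omega_k=\Pi_k(p)\omega_k$ and $\sum_k|\omega_k|=1$. On this set, define the continuous function
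$$\Big\|\int_h^\tau\sum_k\Lambda_k(s,\mathbf g(s),0,p)\,\omega_k\,ds\Big\|_{L^2[h,2h]} .$$
If it vanished somewhere, Lemma 1 would give $\sum_k\Lambda_k(\tau,\xi,0,p)\omega_k=0$ for all $\tau$ and $\xi$. The $k$th term equals $\frac1{k!}\partial_\zeta^k\Lambda(\tau,0,p)[\xi,\dots,\xi]\,\omega_k$ and is homogeneous of degree $k$ in $\xi$. Each term would therefore vanish, giving $\omega_k\in K_k(p)\cap K_k(p)^\perp=\{0\}$ for all $k$, a contradiction.

The function thus has a positive minimum. Replacing $(\mathbf g,0)$ by $(\xi,a)$ changes it by at most $C(a+\sup|\xi-\mathbf g|)$. Together with (15), this proves (ii). ∎

### Part III: Upper bound

We take $c\le1$ small enough for the finitely many inequalities below, and then $\delta_0$ small enough that $a\le c$. By (12),
$$\delta\le\delta a^{-\kappa}=c^2a,\qquad\beta=ca .$$

*Step 1: A passed test gives accurate motion.* Consider a tracking round from round 2 on. By (6) and (8), $|\hat p|+|x(0)|\le C$, and hence $\|\hat x\|_{C^n}\le C$. The difference $\tilde x=x-\hat x$ starts at zero and satisfies
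$$\dot{\tilde x}=(J-\iota L)\tilde x+\big(\Phi(x)-\Phi(\hat x)\big)p(\tau)+\Phi(\hat x)e^{A\tau}(p-\hat p)+d .$$
The last two terms have total norm at most $\beta+\delta$. While $|\tilde x|\le1$, Gronwall's inequality gives $|\tilde x|\le Cca$. For small $c$, the switch to the exploration law therefore does not occur.

Lemma 4, applied along $\hat x$, gives $|E(\hat x,p(\tau))-\hat\zeta|\le C\beta$. Consequently, for small $c$,
$$|E(x(\tau),p(\tau))-\hat\zeta(\tau)|\le Cca\le c_0a,\qquad 0\le\tau\le\ell. \tag{16}$$

*Step 2: Every round is informative.* In a tracking round from round 2 on, (16) shows that $x=X(a\xi,p(\tau))$ with $|\xi-\mathbf g|\le c_0$ on $[h,2h]$. Lemma 6(ii) gives $\|\Psi\eta\|_{L^2}\ge c_0\|\eta\|_a$.

In an exploration round, $|x(h)|\le C$ by Lemma 3. For $d=0$, the quantity $\|\Psi\eta\|_{L^2}$ is continuous in $(x(h),p,\eta)$. By Lemma 1, it is positive for unit vectors $\eta\perp K_\infty$, so it has a positive minimum by compactness. For fixed $x(h)$, a disturbance changes the motion on $[h,2h]$ by at most $C\delta$. For small $\delta$, it follows that
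$$\|\Psi\eta\|_{L^2}\ge\operatorname{dist}(\eta,K_\infty)/C. \tag{17}$$

If $Q(p+\eta)\le Nh^3\delta^2$, then $\|\Psi\eta\|_{L^2}\le C\delta$. In view of (14), both kinds of rounds then give $\|\eta\|_a\le C\delta$.

Now consider agent $i$ from round 3 on, and let $\eta=(\vartheta,w)\in\Omega-p$. Put $\mathcal A=\mathcal A_i^F$. If $0\in\mathcal A$, the record $\bar Q_0$ gives $|w|\le C\delta$.

Otherwise, for each $j\in\mathcal A$, the record of agent $j$ provides $\vartheta_j$ with $\|(\vartheta_j,w)\|_a\le C\delta$, in the seminorm of that agent. By (14), the quadratic form $G_\kappa^{\mathcal A}$ is at most $C(\delta a^{-\kappa})^2$ at $((\vartheta_j),w)$. Its nonzero eigenvalues are bounded below on $P$, since its rank is constant there. This vector is therefore within $C\delta a^{-\kappa}$ of the kernel. By (C$_\kappa$), every vector in the kernel has its $w$-component in $Z_i$.

In both cases,
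$$\|\eta\|_a+\operatorname{dist}(w,Z)\le Cc^2a\qquad\text{for all }\eta\in\Omega-p. \tag{18}$$
By the triangle inequality, the same bound holds on $\Omega-\hat p$ with a larger $C$.

*Step 3: The test is passed from round 3 on.* There are two cases.

*Case 1: The preceding round was an exploration round.* By (17), $\operatorname{dist}(\eta,K_\infty)\le C\delta$ on $\Omega-p$ and on $\Omega-\hat p$. Hence there is $p''\in p+K_\infty$ with $|p''-\hat p|\le C\delta\le1$. The preceding motion is also a solution for the parameter $e^{-A\ell}p''$, so Lemma 3 gives $|x(0)|\le B(|\hat p|+1)$.

Thus $\|\hat x\|_{C^n}\le C$. For $\eta\in\Omega-\hat p$ and small $c$,
$$[\eta]_{\hat x,n}\le C\big(\operatorname{dist}(\eta,K_\infty)+\operatorname{dist}(w,Z)\big)\le Cc^2a\le\beta .$$

*Case 2: The preceding round was a tracking round.* Its plan ended with $\hat\zeta=0$, so (16) gives $|E(x(0),p)|\le a$. With $z(\tau)=\pi(p(\tau))$, it follows that $|x(0)-z(0)|\le Ca$.

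The matrix $\Phi(z)e^{A\tau}$ annihilates $K_0(p)$. Hence (18) gives $[\hat p-p]_{z,2n}\le Ca$, and Lemma 4 yields
$$\|E(z,\hat p(\tau))\|_{C^n}\le Ca .$$
Therefore $|E(x(0),\hat p)|\le Ca$. This implies $|x(0)-\pi(\hat p)|\le Ca\le1$, which gives the first inequality in (6). By (5), it also implies
$$\|\hat\zeta\|_{C^n}\le Ca. \tag{19}$$
Since $\hat x=X(\hat\zeta,\hat p(\tau))$ and $z=X(E(z,\hat p(\tau)),\hat p(\tau))$, one obtains $\|\hat x-z\|_{C^n}\le Ca$. Thus $\hat x=X(a\xi,p(\tau))$ with $\|\xi\|_{C^n}\le C$. For $\eta\in\Omega-\hat p$ and small $c$, Lemma 6(i) and (18) give
$$[\eta]_{\hat x,n}\le C\big(\|\eta\|_a+\operatorname{dist}(w,Z)\big)\le Cc^2a\le\beta .$$

*Step 4: Conclusion.* All rounds from round 3 on are tracking rounds. In round 3, $\hat\zeta=a\mathbf g$ for $\tau\ge h$. In later rounds, (19) holds. By (16),
$$|x(t)-\pi(p(t))|\le Ca=Cc^{-2/(\kappa+1)}\,\delta^{1/(\kappa+1)},\qquad t\ge t_0+3\ell+h .$$
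The plans, states, inputs and records are uniformly bounded in these rounds by Step 1, and they are bounded on the preceding finite interval. Since $3\ell+h=7h+3NH$, the theorem follows. ∎
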